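# A Short, Self-Contained Proof of Endmember Identifiability for the HyperCSI Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blind hyperspectral unmixing (HU) seeks the spectra of the materials in a scene (the endmembers) from pixels that mix them. The hyperplane-based Craig-simplex-identification (HyperCSI) algorithm of Lin, Chi, Wang and Chan does so by fitting each facet of the endmembers' simplex to a few pixels. Their main theorem states that, for noiseless data with Dirichlet abundances, the output asymptotically equals both Craig's minimum-volume simplex and the true simplex, with probability one. We prove this theorem from first principles, using strict convexity, a comparison of cubes and a union bound. The proof needs no general-position theorem and no earlier guarantee for pure-pixel search, and it gives a polynomial rate of convergence. It also closes a gap in the original argument, which we exhibit by an example.

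**Index Terms**—Hyperspectral unmixing, Craig's criterion, identifiability, successive projection, Dirichlet distribution.

## I. Introduction

Under the linear mixing model, the pixels of a hyperspectral image lie in a simplex whose $N$ vertices are the endmembers. Craig's criterion [2] estimates this simplex by the smallest one that encloses the data. The criterion is known to be exact for sufficiently pure data [3]. For uniform abundances, sample-complexity bounds are available for it and for its relaxations [4], [5]. A second family of methods searches for nearly pure pixels. It includes the successive projection algorithm (SPA), analyzed without noise in [6] and with noise in [7]–[10].

The HyperCSI algorithm [1] joins the two approaches. It runs SPA, draws a ball around each of the $N$ resulting pixels, and estimates each facet from $N-1$ *active* pixels, one per ball. Its identifiability theorem [1, Theorem 2] does not follow from the results above, since none of them concerns the active pixels.

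The only earlier proof we know is that of [1]. It combines a general-position theorem, a study of the convex hull of an infinite sample, a volume comparison for SPA, and an extension of a lemma of [6] whose proof is omitted. It then argues that affinely independent pixels close to a facet span a hyperplane close to that facet. This step is invalid: three almost collinear points near a plane can span a plane at a large angle to it.

In this work, we give a direct proof. In abundance coordinates, SPA, the final estimates and Craig's simplex each need only a short argument. One question then remains: *why are the active pixels not almost affinely dependent?* To answer it, we send the facet to infinity by a projective map. The bad positions of an active pixel then form a thin slab, and a union bound shows that the slab is avoided.

Several ideas are borrowed. Strict convexity is the standard tool for SPA [6]–[8], and the benefit of its post-processing was shown in [7]. Caps of probability about $(\log L)/L$, for $L$ samples, are classical for random polytopes [11]. Bounding an inverse matrix through the distance of each row from the others is common in random matrix theory [12]. No result of these papers is assumed.

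Section II describes the model and the algorithm. Section III presents the analysis, and Section IV concludes. The two theorems and the example are proved in the Appendix.

We use the following notation. $\mathbf e_k$ is the $k$th unit vector and $\mathbf 1$ is the all-one vector. For $\mathbf s\in\mathbb R^N$, we put $\mathbf s'\triangleq(s_1,\dots,s_{N-1})$. The $j$th entry of $\mathbf v_k$ is $v_{k,j}$. $\|\cdot\|$ is the Euclidean norm. $f\asymp g$ means that $f/g$ lies between two positive constants, and "w.p.1" means "with probability one."

## II. Signal Model and HyperCSI Algorithm

### A. Signal Model and Dimension Reduction

The noiseless pixels are $\mathbf x[n]=\mathbf A\mathbf s[n]$, $n=1,2,\dots$, where $\mathbf A=[\mathbf a_1\cdots\mathbf a_N]\in\mathbb R^{M\times N}$ and $N\ge2$. The first $L$ pixels are observed. The assumptions are those of [1]:

- **(A1)** The entries of $\mathbf s[n]$ are non-negative.
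- **(A2)** They sum to one.
- **(A3)** $\mathbf A$ is non-negative of rank $N$, and $L\ge N$.
- **(A4)** The $\mathbf s[n]$ are i.i.d. with Dirichlet law $\mu$ of parameter $\boldsymbol\gamma\in\mathbb R^N_{++}$.

Let $\mathcal E\triangleq\{\mathbf s\in\mathbb R^N\mid\mathbf 1^T\mathbf s=1\}$, $\Delta\triangleq\mathcal E\cap\mathbb R^N_{++}$ and $\gamma_0\triangleq\mathbf 1^T\boldsymbol\gamma$. We use three textbook properties of $\mathbf s\sim\mu$ [13]:

- **(D1)** $s_k$ is Beta$(\gamma_k,\gamma_0-\gamma_k)$, so $\Pr\{s_k\ge1-\epsilon\}\asymp\epsilon^{\gamma_0-\gamma_k}$ for $0<\epsilon\le1$.
- **(D2)** $\mathbf u(\mathbf s)\triangleq\mathbf s'/(1-s_N)$ is Dirichlet with parameter $\boldsymbol\gamma'$ and is independent of $s_N$.
- **(D3)** $\mathbf y(\mathbf s)\triangleq\mathbf s'/s_N$ has density proportional to $(1+\mathbf 1^T\mathbf y)^{-\gamma_0}\prod_{j<N}y_j^{\gamma_j-1}$ on $\mathbb R^{N-1}_{++}$.

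Let $\mathbf d$ be the mean of the observed pixels, and let the columns of $\mathbf C$ be their $N-1$ leading orthonormal principal directions. The dimension-reduced (DR) data set is $\mathcal X\triangleq\{\mathbf C^T(\mathbf x[n]-\mathbf d)\mid n\le L\}$. A *Craig's simplex* is a simplex of least volume containing $\mathcal X$. Since $(\mathbf C,\mathbf d)$ depends on $L$, limits are taken after mapping back to $\mathbb R^M$ by $\boldsymbol\alpha\mapsto\mathbf C\boldsymbol\alpha+\mathbf d$.

### B. HyperCSI Algorithm

SPA appends an entry $1$ to each DR pixel and makes $N$ selections. Each takes the pixel farthest from the span of those already held [6]. The post-processing [7, Algorithm 4] then replaces each held pixel in turn by the pixel farthest from the span of the other $N-1$. Table I gives the whole endmember estimator. Ties may be broken arbitrarily.

**Table I. HyperCSI [1] with $c=1$**

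| Step | Operation |
|---|---|
| 1 | Compute $\mathbf C$, $\mathbf d$ and $\mathcal X$. |
| 2 | Obtain the *purest* pixels $\mathbf v_1,\dots,\mathbf v_N\in\mathcal X$ by SPA with post-processing. |
| 3 | Let $\tilde{\mathbf b}_i$ be a normal of $\operatorname{aff}\{\mathbf v_k\}_{k\ne i}$ pointing away from $\mathbf v_i$. Let $\mathcal B_k$ be the open ball about $\mathbf v_k$ of radius $r=\frac12\min_{j\ne l}\lVert\mathbf v_j-\mathbf v_l\rVert$. |
| 4 | For $k\ne i$, let the *active* pixel $\mathbf p^{(i)}_k$ maximize $\tilde{\mathbf b}_i^T\mathbf p$ over $\mathcal X\cap\mathcal B_k$. Let $\hat{\mathbf b}_i$ be a normal of $\operatorname{aff}\{\mathbf p^{(i)}_k\}_{k\ne i}$ pointing away from the origin. Put $\hat h_i=\max_{\mathbf p\in\mathcal X}\hat{\mathbf b}_i^T\mathbf p$. |
| 5 | Set the shrinkage factor to $c=1$. |
| 6 | Solve $\hat{\mathbf b}_j^T\hat{\boldsymbol\alpha}_i=\hat h_j/c$ for all $j\ne i$, and output $\hat{\mathbf a}_i=\mathbf C\hat{\boldsymbol\alpha}_i+\mathbf d$. |

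## III. Identifiability of HyperCSI

### A. Representation in Abundance Coordinates

Every neighborhood of $\mathbf e_k$ has positive probability. Hence, w.p.1,

$$\min_{n\le L}\,(1-s_k[n])\to0\quad\text{for every }k.\tag{1}$$

For large $L$, the pixels therefore affinely span $\operatorname{aff}\{\mathbf a_1,\dots,\mathbf a_N\}$, and $\mathbf s\mapsto\mathbf C^T(\mathbf A\mathbf s-\mathbf d)$ is an affine bijection from $\mathcal E$ onto the DR space. From now on we identify the two spaces.

The pixels become the $\mathbf s[n]$, the true simplex becomes $\overline\Delta$, and the origin becomes the sample mean $\bar{\mathbf s}$. The map back to $\mathbb R^M$ is $\mathbf s\mapsto\mathbf A\mathbf s$. The distance in $\mathcal E$ is $\|\mathbf A(\mathbf s-\mathbf t)\|$, which does not depend on $L$.

### B. Purest Pixel Identification

**Proposition 1.** *If (1) holds, then for all large $L$ the purest pixels can be labeled so that*

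$$1-v_{k,k}\le2\min_{n\le L}\,(1-s_k[n])\quad\text{for every }k.$$

*Proof:* Otherwise, take a sequence of $L$ along which the claim fails and along which $\mathbf d$ and all $2N$ selections converge. Up to a linear isometry, the vectors seen by SPA are the images of the $\mathbf s[n]$ under $\mathbf s\mapsto(\mathbf A\mathbf s-\mathbf d\mathbf 1^T\mathbf s,\ \mathbf 1^T\mathbf s)$. These linear maps tend to an injective map $\mathbf G$.

Consider one selection, and suppose that the pixels whose span it uses tend to distinct vertices $\mathbf e_j$, $j\in J$. Initially $J=\emptyset$. The objective converges uniformly on $\overline\Delta$ to $\|\sum_js_j\mathbf g_j\|$, where $\mathbf g_j$ is the component of $\mathbf G\mathbf e_j$ orthogonal to $\{\mathbf G\mathbf e_l\}_{l\in J}$. By (1), the limit $\mathbf s$ of the selected pixel scores at least as much as every vertex. So equality holds throughout

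$$\Big\|\sum_js_j\mathbf g_j\Big\|^2\le\sum_js_j\|\mathbf g_j\|^2\le\max_j\|\mathbf g_j\|^2 .$$

The $\mathbf g_j$ vanish for $j\in J$, and are distinct and nonzero for $j\notin J$. Strict convexity forces $\mathbf s=\mathbf e_j$ for some $j\notin J$. By induction, the held pixels tend to distinct vertices at every stage.

Label the outputs so that $\mathbf v_k\to\mathbf e_k$. In the post-processing, $\mathbf v_k$ maximizes $|\boldsymbol\lambda^T\mathbf s[n]|$, where $\boldsymbol\lambda\ne\mathbf 0$ annihilates the other $N-1$ pixels then held. We may scale so that $\lambda_k=1$, and eventually $|\lambda_j|\le1/3$ for $j\ne k$. Then

$$\tfrac23(1-s_k)\le1-|\boldsymbol\lambda^T\mathbf s|\le\tfrac43(1-s_k)\quad\text{on }\Delta .$$

The maximizer thus satisfies the claimed bound, a contradiction. ∎

### C. Normal Vector Estimation

By symmetry, we treat only the facet $s_N=0$, and write $\mathbf p_k\triangleq\mathbf p_k^{(N)}$. In the coordinates $\mathbf y$ of (D3), the hyperplane $s_N=\mathbf w^T\mathbf s'$ becomes $\mathbf w^T\mathbf y=1$. The hyperplane through the active pixels is therefore close to the facet if each $\mathbf y(\mathbf p_k)$ is far from the span of the others.

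Let $\rho\triangleq\frac14\min_{j\ne l}\|\mathbf a_j-\mathbf a_l\|$. A *$\delta$-cap* is a set

$$\mathcal C=\{\mathbf s\in\mathcal B\cap\Delta\mid\boldsymbol\theta^T\mathbf y(\mathbf s)>1\},\qquad\|\boldsymbol\theta\|_\infty\le\delta,$$

where $\mathcal B\subseteq\mathcal E$ is convex and contains the ball of radius $\rho$ about some $\mathbf e_k$, $k<N$.

**Proposition 2.** *Let $\beta\triangleq\frac12\min\{1,\gamma_1,\dots,\gamma_N\}$. As $\delta\to0$, uniformly over $\delta$-caps $\mathcal C$ and proper linear subspaces $\mathcal W\subset\mathbb R^{N-1}$,*

$$\mu\{\mathbf s\in\mathcal C\mid\operatorname{dist}(\mathbf y(\mathbf s),\mathcal W)\le\delta^{-1/2}\}=O(\delta^\beta)\,\mu(\mathcal C).$$

*Proof:* Work in the coordinates $\mathbf y$. Tile $\mathbb R^{N-1}_{++}$ by grid cubes of side $\ell=\omega/\delta$, where $\omega\le1/(4N)$ is a small positive constant. Define

$$\Phi(\mathbf y)\triangleq2\mathbf y+\mathbf e_k/(2\delta).$$

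Let $Q$ be a cube containing a point $\mathbf y\in\mathcal C$.

*(i) $\Phi(Q)\subseteq\mathcal C$.* A point of $\Phi(Q)$ is a positive vector $2\mathbf y+\mathbf z$ with $\|2\delta\mathbf z-\mathbf e_k\|_\infty\le4\omega$. Hence $\|\mathbf z\|_1\le1/\delta$ and $\boldsymbol\theta^T(2\mathbf y+\mathbf z)>2-1=1$. For small $\omega$ and $\delta$, the vector $2\delta(\mathbf z,-1)$ is near $\mathbf e_k\in\mathbb R^N$, so it lies in the convex cone generated by $\mathcal B$. That cone also contains $(\mathbf y,1)$. It therefore contains $2(\mathbf y,1)+(\mathbf z,-1)=(2\mathbf y+\mathbf z,1)$, as required.

*(ii) $\mu(\Phi(Q))\asymp\mu(Q)$.* Since $\mathbf 1^T\mathbf y>1/\delta$, the coordinate sum on $Q\cup\Phi(Q)$ stays between $\frac34$ and $3$ times $\mathbf 1^T\mathbf y$. So the first factor in (D3) varies by a bounded ratio there, and we may compare masses using the product density $\prod_jy_j^{\gamma_j-1}$. Its factors satisfy

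$$\int_{b-h}^bt^{\gamma_j-1}dt\asymp h\,b^{\gamma_j-1},\qquad0<h\le b.\tag{2}$$

The map $\Phi$ doubles the length of each side of $Q$, and multiplies its right endpoint $b\ge\ell$ by a factor in $[2,\,2+1/(2\omega)]$. This gives (ii).

*(iii) Points within $\delta^{-1/2}$ of $\mathcal W$ carry a fraction $O(\delta^\beta)$ of $\mu(Q)$.* Take a unit vector orthogonal to $\mathcal W$. One of its entries, say the $j$th, has modulus at least $N^{-1/2}$. On each line parallel to $\mathbf e_j$, these points of $Q$ thus lie in a subinterval of length $h\le2\sqrt{N/\delta}$ of the side $(b-\ell,b]$. Its right endpoint $\tilde b$ satisfies $h/\ell\le\tilde b/b\le1$. By (2), its share of the side is $O((h/\ell)^{\min\{1,\gamma_j\}})=O(\delta^\beta)$. Fubini's theorem gives (iii).

Now sum (iii) over the cubes meeting $\mathcal C$. Their images under $\Phi$ are disjoint, so by (i) and (ii) their total mass is $O(\mu(\mathcal C))$. ∎

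A union bound turns Proposition 2 into the following statement, proved in Appendix A.

**Theorem 1.** *Under (A1)–(A4), there is $\kappa=\kappa(\boldsymbol\gamma)>0$ such that, w.p.1, for all large $L$ the pixels $\mathbf p_1,\dots,\mathbf p_{N-1}$ are affinely independent and span a hyperplane*

$$\{\mathbf s\in\mathcal E\mid s_N=\mathbf w^T\mathbf s'\}\quad\text{with}\quad\|\mathbf w\|=O(L^{-\kappa}).$$

### D. Endmember Identifiability

The next theorem is [1, Theorem 2], with a rate added. Its proof is in Appendix B.

**Theorem 2.** *Under (A1)–(A4) and without noise, there is $\kappa=\kappa(\boldsymbol\gamma)>0$ such that the following hold w.p.1.*

1. *HyperCSI with $c=1$ is well defined for all large $L$. After relabeling, $\|\hat{\mathbf a}_i-\mathbf a_i\|=O(L^{-\kappa})$ for every $i$.*
2. *Every sequence of Craig's simplices converges in Hausdorff distance to $\operatorname{conv}\{\mathbf a_1,\dots,\mathbf a_N\}$. This is also the unique Craig's simplex of the infinite data set.*

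*Thus the HyperCSI simplex, Craig's simplex and the true simplex coincide in the limit $L\to\infty$.*

**Remark 1.** We read "$L\to\infty$" as almost sure convergence of the finite-sample outputs, in agreement with [1, Remark 1 and Section IV-A]. The algorithm cannot be run on the infinite data set itself, because the maxima in SPA are then not attained.

**Remark 2.** Proposition 1 and Appendix B replace the proof in [1, Appendix B], including its imported lemma and omitted induction. Proposition 2 and Theorem 1 replace the general-position result [1, Theorem 1], and they are more quantitative than it. This cannot be avoided. The argument of [1] uses only that the density is continuous and positive, and a footnote there asserts that these properties suffice. Appendix C shows that they do not:

**Proposition 3.** *For $N=4$, there are a matrix $\mathbf A$ satisfying (A3) and a continuous, strictly positive abundance density on $\Delta$ for which, w.p.1, the HyperCSI simplex does not converge to the true simplex.*

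Proposition 3 plays no part in the proof of Theorem 2.

## IV. Conclusions

We have proved the identifiability theorem for the unmodified HyperCSI algorithm with $c=1$. The proof has the following features:

- It covers every endmember matrix and every Dirichlet parameter allowed in [1].
- It treats SPA and its post-processing by one compactness argument.
- It relies on no outside result beyond textbook probability.
- It gives a polynomial error rate, whose exponent we have not optimized.

## Appendix

### A. Proof of Theorem 1

We treat all $L\in[2^m,2^{m+1})$ together, for large $m$, and put $q\triangleq m2^{-m}$. Call a quantity *small* if it is $O(2^{-\kappa m})$ for some $\kappa=\kappa(\boldsymbol\gamma)>0$. By the Borel–Cantelli lemma, events of small probability occur for only finitely many $m$ w.p.1, so we may discard them.

A *$t$-tuple* means $t$ pixels with distinct indices at most $2^{m+1}$. For any Borel set $\mathcal F\subseteq\Delta^t$,

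$$\mathbb E\,\#\{t\text{-tuples in }\mathcal F\}\le(2m/q)^t\,\mu^{\otimes t}(\mathcal F).\tag{3}$$

*Step 1: Locating the purest pixels.* Choose $\epsilon_k$ with $\mu\{s_k\ge1-\epsilon_k\}=q$. The first $2^m$ pixels all miss this set with probability at most $e^{-m}$. By Proposition 1, we may assume that

$$\mathbf v_k\in\mathcal V_k\triangleq\{\mathbf s\in\Delta\mid s_k\ge1-2\epsilon_k\}.$$

By (D1), $\epsilon_k$ is small and $\mu(\mathcal V_k)=O(q)$.

Consider any $\mathbf V=(\mathbf v_1,\dots,\mathbf v_N)\in\prod_k\mathcal V_k$. Its balls $\mathcal B_k$ are disjoint, and $\mathcal B_k$ contains the ball of radius $\rho$ about $\mathbf e_k$. Each $\mathbf v_k-\mathbf e_k$ is small, so $\operatorname{aff}\{\mathbf v_k\}_{k<N}$ is the zero set in $\mathcal E$ of

$$\phi(\mathbf s)\triangleq s_N-\boldsymbol\theta^T\mathbf s',\qquad\|\boldsymbol\theta\|_\infty\le\delta/2,$$

where $\delta$ is small and does not depend on $\mathbf V$. Since $\phi(\mathbf v_N)>0$, the active pixel $\mathbf p_k$ minimizes $\phi$ over $\mathcal X\cap\mathcal B_k$.

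If $N=2$, then $\phi(\mathbf p_1)\le\phi(\mathbf v_1)=0$ gives $0<w=p_{1,2}/p_{1,1}\le\delta/2$, and we are done. Assume $N\ge3$.

*Step 2: Constructing caps.* Choose $\sigma$ so that $\mathcal S\triangleq\{\mathbf s\in\Delta\mid s_N<\sigma\}$ has mass $mq$. Then $\sigma\to0$, so $\mathcal S$ misses $\mathcal V_N$. For $k<N$, (D2) and $u_k\ge s_k$ give

$$\mu(\mathcal V_k\cap\mathcal S)\le mq\,\Pr\{u_k\ge1-2\epsilon_k\}.$$

The last probability is small, by (D1) applied to $\mathbf u$. By (3) with $t=1$, we may assume that the purest pixels form a tuple in

$$\mathcal G\triangleq\prod_{k\le N}(\mathcal V_k\setminus\mathcal S),\qquad\mu^{\otimes N}(\mathcal G)=O(q^N).$$

For $k<N$, fix a compact set $\mathcal Z_k$ of strictly positive values of $\mathbf u$, independent of $m$. Choose it to have positive probability, with each $(\mathbf u,0)$ within $\rho/2$ of $\mathbf e_k$.

Let $\mathbf V\in\mathcal G$, and let $\mathbf s\in\mathcal S$ satisfy $\mathbf u(\mathbf s)\in\mathcal Z_k$. For large $m$ we have $\mathbf s\in\mathcal B_k$. Also, $\mathbf u(\mathbf s)$ is a convex combination of the $\mathbf u(\mathbf v_l)$, $l<N$, because these tend uniformly to the unit vectors. Hence

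$$\boldsymbol\theta^T\mathbf u(\mathbf s)\ge\min_{l<N}\boldsymbol\theta^T\mathbf u(\mathbf v_l)=\min_{l<N}\frac{v_{l,N}}{1-v_{l,N}}\ge\frac{\sigma}{1-\sigma}>\frac{s_N}{1-s_N},$$

that is, $\phi(\mathbf s)<0$. By (D2), $\mu(\mathcal B_k\cap\{\phi<0\})\ge mq\Pr\{\mathbf u\in\mathcal Z_k\}\ge q$. Hyperplanes have mass zero, so there is a least level $\tau_k\le0$ at which

$$\mathcal C_k(\mathbf V)\triangleq\mathcal B_k\cap\Delta\cap\{\phi<\tau_k\}$$

has mass exactly $q$. As $\phi\ge-\delta/2$ on $\Delta$, we have $|\tau_k|\le\delta/2$. Dividing $\phi(\mathbf s)<\tau_k\mathbf 1^T\mathbf s$ by $s_N$ turns it into $(\boldsymbol\theta+\tau_k\mathbf 1)^T\mathbf y(\mathbf s)>1-\tau_k$. Since $1-\tau_k\ge1$, the set $\mathcal C_k(\mathbf V)$ is a $\delta$-cap.

*Step 3: The union bound.* The following events range over all tuples, so no conditioning on the choices of SPA is involved.

- **E1:** For some $N$-tuple $\mathbf V\in\mathcal G$, some $\mathcal C_k(\mathbf V)$ contains none of the first $2^m$ pixels.
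- **E2:** For some $(2N-1)$-tuple $(\mathbf V,\mathbf t_1,\dots,\mathbf t_{N-1})$ with $\mathbf V\in\mathcal G$ and all $\mathbf t_k\in\mathcal C_k(\mathbf V)$, one of the $\mathbf y(\mathbf t_k)$ is within $\delta^{-1/2}$ of the span of the others.

At least $2^m-N$ of the first $2^m$ pixels are independent of a given $N$-tuple. So (3) gives

$$\Pr\{\mathrm{E1}\}\le O(m^N)(1-q)^{2^m-N}=O(m^Ne^{-m}).$$

For E2, integrate first over the offending $\mathbf t_k$ and apply Proposition 2. The tuples in question form a set of measure $O(q^N\cdot q^{N-2}\cdot\delta^\beta q)$, so (3) gives

$$\Pr\{\mathrm{E2}\}=O(m^{2N-1}\delta^\beta).$$

Both probabilities are small, and we discard both events.

*Step 4: Conclusion.* Let $\mathbf V$ be the tuple returned by SPA. Since E1 fails and $\mathbf p_k$ minimizes $\phi$ over $\mathcal X\cap\mathcal B_k$, we have $\mathbf p_k\in\mathcal C_k(\mathbf V)$. The $2N-1$ purest and active pixels are distinct, because the balls are disjoint and $\phi(\mathbf p_k)<0=\phi(\mathbf v_k)$.

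Let $\mathbf Y$ have rows $\mathbf y(\mathbf p_k)^T$. Since E2 fails, each row is at distance greater than $\delta^{-1/2}$ from the span of the others. So $\mathbf Y$ is invertible, and the $\mathbf p_k$ are affinely independent. The column norms of $\mathbf Y^{-1}$ are the reciprocals of these distances. Therefore $\mathbf w\triangleq\mathbf Y^{-1}\mathbf 1$ has norm at most $N\delta^{1/2}$, which is small, and $p_{k,N}=\mathbf w^T\mathbf p_k'$ for all $k<N$. ∎

### B. Proof of Theorem 2

*Part 1.* Let $\psi(\mathbf s)\triangleq s_N-\mathbf w^T\mathbf s'$, with $\mathbf w$ from Theorem 1. By the strong law of large numbers, $\psi(\bar{\mathbf s})\to\gamma_N/\gamma_0>0$. So for large $L$, the normal $\hat{\mathbf b}_N$ is defined and points in the direction of decreasing $\psi$.

The $N$th estimated hyperplane is then $\psi(\mathbf s)=\min_{n\le L}\psi(\mathbf s[n])$. This minimum lies in $[-\|\mathbf w\|,0]$, since $\psi\ge-\|\mathbf w\|$ on $\Delta$ and $\psi(\mathbf p_1)=0$. By symmetry, the $j$th estimated hyperplane has the form

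$$\{\mathbf s\in\mathcal E\mid(\mathbf e_j+\boldsymbol\xi_j)^T\mathbf s=0\},\qquad\|\boldsymbol\xi_j\|=O(L^{-\kappa}).$$

The $i$th estimated vertex $\hat{\mathbf s}_i$ solves these equations for $j\ne i$, together with $\mathbf 1^T\mathbf s=1$. This is an $O(L^{-\kappa})$ perturbation of a fixed nonsingular system whose solution is $\mathbf e_i$. Hence $\hat{\mathbf s}_i$ exists and is unique, and $\hat{\mathbf a}_i=\mathbf A\hat{\mathbf s}_i=\mathbf a_i+O(L^{-\kappa})$.

*Part 2.* By Proposition 1, $\widetilde{\mathcal T}\triangleq\operatorname{conv}\{\mathbf v_1,\dots,\mathbf v_N\}$ tends to $\overline\Delta$. So $\lambda\triangleq\operatorname{vol}\overline\Delta/\operatorname{vol}\widetilde{\mathcal T}-1\to0$. Any Craig's simplex $\mathcal T$ contains $\widetilde{\mathcal T}$ and has volume at most $\operatorname{vol}\overline\Delta$.

Suppose a point of $\mathcal T$ has a barycentric coordinate $-t<0$ relative to $\widetilde{\mathcal T}$. Joining it to the corresponding facet gives a pyramid in $\mathcal T$ of volume $t\operatorname{vol}\widetilde{\mathcal T}$, on the far side of that facet. Thus $t\le\lambda$. So $\mathcal T$ lies between $\widetilde{\mathcal T}$ and its dilation by the factor $1+N\lambda$ about its centroid. Both tend to $\overline\Delta$.

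Finally, by (1), a closed convex set containing all the pixels contains every $\mathbf e_k$. So $\overline\Delta$ is the unique smallest simplex enclosing the infinite data set. ∎

### C. Proof of Proposition 3

Let the columns of $\mathbf A$ be $(0,0,0,1)$, $(8,0,0,1)$, $(4,1,0,1)$ and $(4,0,4,1)$. For $0<\epsilon\le10^{-3}$, consider the seven abundance vectors

$$\mathbf v_k=(1-4\epsilon)\mathbf e_k+\epsilon\mathbf 1\quad(k\le4),\qquad\mathbf p_1=(\tfrac78-\tfrac\epsilon2,\tfrac18-\tfrac\epsilon2,\tfrac\epsilon2,\tfrac\epsilon2),$$

$$\mathbf p_2=(\tfrac18-\tfrac\epsilon2,\tfrac78-\tfrac\epsilon2,\tfrac\epsilon2,\tfrac\epsilon2),\qquad\mathbf p_3=(\tfrac12-\tfrac\epsilon3,\tfrac12-\tfrac\epsilon3,\tfrac\epsilon3,\tfrac\epsilon3).$$

Add any pixels from $\mathcal D_\epsilon\triangleq\{\mathbf s\in\Delta\mid\min_ks_k>3\epsilon\}$, and suppose the $\mathbf v_k$ are the purest pixels. Then $r>2$ and $\|\mathbf A(\mathbf p_k-\mathbf v_k)\|<1.1$, so $\mathbf p_k\in\mathcal B_k$. The active pixels of the fourth facet minimize $s_4$ in their balls, so they are $\mathbf p_1,\mathbf p_2,\mathbf p_3$. These are affinely independent and have $s_4<\epsilon$. Yet they span the plane $s_3=s_4$, which is parallel to no true facet.

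The comparisons above hold with positive margins. Hence the seven points have open neighborhoods with the following property. Suppose each neighborhood contains a pixel, all other pixels lie in $\mathcal D_\epsilon$, and the purest pixels lie one in each of the first four neighborhoods. Then the fourth estimated plane makes an angle less than $\epsilon$ with $s_3=s_4$.

Shrink the neighborhoods so that all lie in $\mathcal D_{\epsilon/10}$, that of $\mathbf v_k$ lies in $\{s_k>1-4\epsilon\}$, and those of the $\mathbf p_k$ lie in $\{\max_ls_l<0.9\}$. The condition on the purest pixels then follows from the bound in Proposition 1. Indeed, that bound makes the $k$th entry of the $k$th purest pixel exceed $1-8\epsilon$, whereas $s_k<1-9\epsilon$ on $\mathcal D_\epsilon$.

Let $\epsilon_j=10^{-j-2}$. Let $f_j$ be a bounded continuous density that is positive exactly on the union of $\mathcal D_{\epsilon_j}$ and the seven neighborhoods for $\epsilon_j$. Take the abundance density proportional to $\sum_j\pi_jf_j$, where $\pi_1=1$, $\pi_j>0$ and $\sum_j\pi_j\le2$. Choose the weights and increasing sample sizes $L_j$ alternately:

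- Given $\pi_j$, take $L_j$ so large that $L_j$ pixels hit all seven neighborhoods for $\epsilon_j$ with probability at least $1-2^{-j}$.
- Take the later weights so small that $L_j\sum_{l>j}\pi_l\le2^{-j}$ and the series converges uniformly.

The density is continuous and positive on $\Delta$, so (1) holds. Samples from $f_l$ with $l<j$ lie in $\mathcal D_{\epsilon_j}$. By the Borel–Cantelli lemma, w.p.1 the first $L_j$ pixels therefore have the form described above for all large $j$. Along $L_j$, the direction of one estimated plane tends to that of $s_3=s_4$. Hence the estimated simplex does not converge to the true one. ∎
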